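# ON WEIGHT-SHARING AND OVER-PARAMETERIZATION IN ARCHITECTURE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight-sharing evaluates exponentially many architectures using weights inherited from one model. How large must that model be for inherited weights to be nearly as good as separately trained ones? We answer this for feature map selection, where an architecture picks one of $q$ normalized feature maps of width $p$ on each of $n$ edges and is trained by ridge regression with parameter $\lambda$. As $n\to\infty$ with sufficiently wide feature maps, the best worst-case excess training objective attainable with $p(nq)^\alpha$ shared parameters, averaged over architectures, converges to
$$\prod_{j=1}^{\lfloor\alpha\rfloor}\frac{\sqrt{\lambda+j}-\sqrt\lambda}{\sqrt{\lambda+j}+\sqrt\lambda}.$$
The upper bound is non-asymptotic and is achieved by an explicit supernet trained on the usual objective. The lower bound covers learned sharing patterns and arbitrary finite-precision hypernetworks. In particular, the standard supernet is minimax optimal, and improving on it takes $\Omega(nq)$ times as many parameters. We also give guarantees for Lipschitz losses and determine how the supernet must grow as $\lambda\to0$ in order to rank architectures.

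## 1 INTRODUCTION

Weight-sharing replaces the training of many architectures by the training of a single *supernet* (Pham et al., 2018; Li and Talwalkar, 2019). Khodak et al. (2019; 2020) proposed studying it through *feature map selection*, where each architecture is a regularized linear model. Their generalization bounds concern a bilevel problem in which every configuration receives its own optimal weights. Their experiments instead use shared weights, and benefit from a shared vector far larger than any one configuration needs. The distance between these two objects raises two questions.

*1. How much worse are shared weights than separately trained weights?*
We consider supernets of *order* $r$, in which the weights on an edge are sums of terms that each depend on at most $r$ architecture decisions. Order one is standard weight-sharing. We show that a sampled architecture has expected excess training objective at most
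$$\Gamma_r(\lambda)=\prod_{j=1}^r\tau_j,\qquad \tau_j=\frac{\sqrt{\lambda+j}-\sqrt\lambda}{\sqrt{\lambda+j}+\sqrt\lambda}.\tag{1}$$
The bound does not depend on the number of edges, operations, features or samples. It assumes no similarity between the feature maps.

*2. How many shared parameters does it take to do better?*
Many methods enlarge the supernet by splitting it, mixing several copies, or generating weights with a hypernetwork. We show that no such method beats $\Gamma_r(\lambda)$ in the worst case until its size is a constant fraction of that of the order-$(r+1)$ supernet. The optimal trade-off between size and accuracy is therefore a staircase whose heights are exactly (1).

**Related Work:** The discrepancy between inherited and stand-alone weights is well documented empirically (Yu et al., 2020; Xie et al., 2020). Remedies include hypernetworks (Brock et al., 2018), few-shot splitting (Zhao et al., 2021), $K$-shot supernets (Su et al., 2021) and low-rank corrections (Dhanush and Joseph, 2026). The closest viewpoint is that of Su et al., who describe sharing as low-rank approximation of the stand-alone weights but do not bound the rank needed. Li et al. (2021) prove stationary-point convergence for the shared objective, without comparing it to stand-alone training. We know of no earlier matching bounds on the size of a supernet.

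For $r=1$ the shared objective is a dropout objective, which is known to act as a ridge penalty (Wager et al., 2013). Higher orders are stochastic Galerkin approximations. Neumann-series bounds for such parametric linear systems (Bachmayr and Cohen, 2015, Proposition 3.1) require a degree growing with the condition number. Here that means order $n/\lambda$, or $\sqrt{n/\lambda}$ with Chebyshev acceleration. We obtain order $\min\{n,1/\lambda\}$, with the sharp constant as $n\to\infty$.

Our proofs borrow several ideas. Truncating a resolvent by degree to obtain an operator continued fraction is a technique from interacting particle systems (Landim et al., 2004). Each $\tau_j$ is a contraction coefficient in the sense of Birkhoff (1957). The ranking lower bound combines a span program for parity (cf. Reichardt, 2009), the selection structure of pattern matrices (Sherstov, 2011), and a standard dimension argument (e.g., Allen-Zhu and Li, 2019).

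## 2 THE WEIGHT-SHARING APPROXIMATION PROBLEM

In this section we define the search space, the sharing schemes and the measure of error.

**Feature Map Selection:** There is a set $E$ of $n$ edges and a set $O$ of $q\ge2$ operations. Each pair $(e,o)$ has a feature map $\phi_{e,o}:X\to\mathbb R^p$. An architecture $c\in\mathcal C=O^E$ with weights $v=(v_e)_{e\in E}$ predicts $\sum_e\langle v_e,\phi_{e,c_e}(x)\rangle$.

Given a training set $T$ of size $m$, let $\Phi_{e,o}\in\mathbb R^{m\times p}$ and $y\in\mathbb R^m$ hold the features and labels, both divided by $\sqrt m$. Write $\Phi_cv=\sum_e\Phi_{e,c_e}v_e$. For $\lambda>0$ the training objective and its excess are
$$\mathcal L_T(v,c)=\|y-\Phi_cv\|^2+\lambda\|v\|^2,\qquad \Delta_T(v,c)=\mathcal L_T(v,c)-\mathcal L_T(v^*(c),c),$$
where the *stand-alone weights* $v^*(c)$ minimize $\mathcal L_T(\cdot,c)$.

We call $T$ *normalized* if $\|y\|\le1$ and every $\Phi_{e,o}$ has spectral norm at most one. This covers whitened features and features of Euclidean norm at most one, such as random Fourier features. Zero weights then have excess at most one. Scaling the sum over edges by $1/\sqrt n$ and regularizing by $\lambda_0$ corresponds to $\lambda=n\lambda_0$.

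**Sharing Schemes:** We allow a broad class of ways to inherit weights.

**Definition 2.1.** *A **sharing scheme** with $d$ weights and $s$ bits is a family of matrices $W_{\beta,c}\in\mathbb R^{np\times d}$, indexed by $\beta\in\{0,1\}^s$ and $c\in\mathcal C$ and fixed before seeing $T$. Its **size** is $d+s$. Its **gap** on $T$ under a distribution $\theta$ over $\mathcal C$ is*
$$\min_{\beta\in\{0,1\}^s}\ \min_{w\in\mathbb R^d}\ \mathbb E_{c\sim\theta}\,\Delta_T(W_{\beta,c}w,c).$$

Masking, weight tying and feature hashing have $s=0$. The bits can describe a learned split of the search space or a learned router. Any hypernetwork whose parameters fit in $s$ bits is a scheme with $d=1$: take $W_{\beta,c}$ to be its output on $c$.

**Higher-Order Supernets:** Fix a default operation $o_0$. The *order-$r$ supernet* has $s=0$ and gives edge $e$ the weights
$$(W_cw)_e=\sum_{S\subseteq\{f\ne e\,:\,c_f\ne o_0\},\ |S|<r}w_{e,c_e,S,c_S},\qquad w_{e,c_e,S,c_S}\in\mathbb R^p.\tag{2}$$
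Order one stores one vector for each operation on each edge. Order two adds a correction for each choice made on one other edge. The size is
$$d_r=pnq\sum_{j<r}P_j\le p(nq)^r,\qquad\text{where}\quad P_j=\binom{n-1}{j}(q-1)^j.$$
We set $d_0=0$ and $\Gamma_0=1$.

## 3 OPTIMAL OVER-PARAMETERIZATION FOR WEIGHT-SHARING

**Algorithms and Guarantees:** Stochastic search methods sample the decisions $c_e$ independently from a product distribution $\theta$ and train the shared weights by solving
$$\hat w\in\arg\min_w\ \mathbb E_{c\sim\theta}\,\mathcal L_T(W_cw,c).\tag{3}$$
This problem is convex, and sampling $c$ gives unbiased gradients. It makes no use of the stand-alone weights.

**Theorem 3.1.** *For every normalized $T$, every product distribution $\theta$ and every $r\ge1$, the order-$r$ supernet trained by (3) satisfies*
$$\mathbb E_{c\sim\theta}\,\Delta_T(W_c\hat w,c)\le\Gamma_r(\lambda).$$

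*Proof Summary.* Decomposing functions of $c$ by degree turns the $q^n$ ridge problems into one block-bidiagonal problem. Its value is an operator continued fraction, which the supernet truncates at depth $r$. Level $j$ contracts the truncation error by $\tau_j$. See Appendix A. $\square$

For lower bounds we take $X=(\mathbb R^p)^{E\times O}$ and let $\phi_{e,o}$ read the corresponding block of the input. The feature maps are thus known to the scheme, and only the data are unknown.

**Theorem 3.2.** *Let $r\ge0$, $\delta\in(0,\frac12]$, $n\ge r+(\lambda+r)/\delta$ and $p\ge(nq)^r$. There is a distribution over normalized training sets on which every sharing scheme of size at most $\delta^2d_{r+1}/18$ has expected gap, under uniform $\theta$, at least*
$$\frac{(1-\delta)^{r+1}}{1+\delta}\,\Gamma_r(\lambda).$$

*Proof Summary.* We construct data on which every contraction in Theorem 3.1 is nearly tight, and then rotate each feature map at random. A small scheme captures almost none of the top-degree part of the stand-alone weights. By duality it does little better than truncation. See Appendix B. $\square$

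As the distribution does not depend on the scheme, the bound also holds for randomized schemes.

**Corollary 3.1.** *Fix $\lambda>0$ and $\alpha\ge0$. Let $n\to\infty$, with any $q\ge2$ and $p\ge(nq)^{\lfloor\alpha\rfloor}$. Under uniform $\theta$,*
$$\inf_{\text{schemes of size}\ \le\ p(nq)^\alpha}\ \ \sup_{\text{normalized }T}\ \mathrm{gap}\ \longrightarrow\ \Gamma_{\lfloor\alpha\rfloor}(\lambda).$$

*Proof.* Let $r=\lfloor\alpha\rfloor$. The order-$r$ supernet fits in the budget. Since $d_{r+1}\ge pnq\binom{n-1}{r}(q/2)^r$, the budget is $o(d_{r+1})$. Hence Theorem 3.2 eventually applies for each fixed $\delta$. $\square$

**The Benefit of Over-Parameterization:** Standard weight-sharing has limiting worst-case gap
$$\Gamma_1(\lambda)=(\sqrt{\lambda+1}-\sqrt\lambda)^2\le\frac1{4\lambda}.$$
Using $o(nq)$ copies of the supernet does not improve this limit, even if they are combined by a router learned from the data and described in $o(d_2)$ bits. The order-two supernet, which is at most $nq$ times larger, does improve it. For $\lambda=1$ the first three heights of the staircase are about $0.172$, $0.046$ and $0.015$.

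For small $\lambda$, use $-\log\tau_j=2\operatorname{arsinh}\sqrt{\lambda/j}$ and $x-x^3/6\le\operatorname{arsinh}x\le x$. Summing over $j$ gives
$$e^{-4\sqrt{\lambda r}}\le\Gamma_r(\lambda)\le e^{5\sqrt\lambda-4\sqrt{\lambda r}}\qquad(\lambda\le1).\tag{4}$$
The smallest exponent $\alpha$ achieving a fixed gap $\varepsilon\in(0,1)$ is therefore asymptotic to $\log^2(1/\varepsilon)/(16\lambda)$ as $\lambda\to0$. This exponent is set by the regularization, although the search space has $q^n$ members.

**Other Losses:** Up to a logarithm, the same order suffices for the logistic and hinge losses.

**Theorem 3.3.** *Replace the square loss by a nonnegative loss that is convex and $1$-Lipschitz in the prediction and is at most one at prediction zero. Under the other conditions of Theorem 3.1,*
$$\mathbb E_{c\sim\theta}\,\Delta_T(W_c\hat w,c)\le\sqrt{\frac{2+\log(nr)}{\lambda r}}.$$

The proof is in Appendix A.3.

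## 4 RANKING PROPERTIES OF THE BILEVEL FORMULATION

The bilevel problem compares architectures by their mean squared error $\ell^*(c)$ on a validation set $V$, computed with stand-alone weights. Weight-sharing substitutes the error $\ell_w(c)$ of the inherited weights. We first show that a small gap makes this substitution sound.

Let $\Phi^V_c$ be the validation analogue of $\Phi_c$, and choose $\kappa$ so that
$$\|\Phi_c^Vv\|^2\le\kappa\left(\|\Phi_cv\|^2+\lambda\|v\|^2\right)\qquad\text{for all }v,c.$$
We can take $\kappa=1$ if the two samples have the same feature second moments, and $\kappa=n/\lambda$ whenever $V$ is normalized.

**Corollary 4.1.** *In the setting of Theorem 3.1,*
$$\mathbb E_{c\sim\theta}\left(\sqrt{\ell_{\hat w}(c)}-\sqrt{\ell^*(c)}\right)^2\le\kappa\Gamma_r(\lambda).$$
*For independent $c,c'\sim\theta$ and $\gamma>0$, the probability that their values of $\sqrt{\ell^*}$ differ by at least $\gamma$ and $\ell_{\hat w}$ fails to order them correctly is at most $2\kappa\Gamma_r(\lambda)/\gamma^2$.*

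*Proof.* Let $\xi=\sqrt{\ell_{\hat w}}-\sqrt{\ell^*}$. We have $\Delta_T(v,c)=\|\Phi_c(v-v^*(c))\|^2+\lambda\|v-v^*(c)\|^2$, so the triangle inequality gives $\xi(c)^2\le\kappa\Delta_T(W_c\hat w,c)$. This proves the first claim. A misordered pair has $|\xi(c)-\xi(c')|\ge\gamma$, and $\mathbb E(\xi(c)-\xi(c'))^2\le2\mathbb E\xi^2$. Apply Markov's inequality. $\square$

One might hope that a much smaller model could rank well despite a large gap. The next result rules this out, even when the shared weights are chosen with full knowledge of $\ell^*$. Correlations are over uniform $c$, and correlation with a constant is defined to be zero.

**Theorem 4.1.** *Let $q$ be even, $2\le k\le\min\{n,1/(100\lambda)\}$ and $p\ge2^{k-1}$. There is a distribution over normalized data sets $T=V$ such that:*

1. *Half the architectures have $\ell^*\le\frac15$, and the others have $\ell^*\ge\frac45$.*
2. *For a supernet of order $r<k/2$, $\operatorname{Corr}(\ell_w,\ell^*)=0$ for every $w$.*
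3. *For any scheme with $d\ge1$ weights and no bits, $\ \mathbb E_T\sup_w\operatorname{Corr}(\ell_w,\ell^*)^2\le(2dkq)^2/(q-1)^k$.*

*Proof Summary.* We make stand-alone ridge regression compute a parity of $k$ decisions. Shared-weights losses lie in a space too small to correlate with it. See Appendix C. $\square$

Taking $T=V$ shows that the failure is not due to sampling noise. For fixed $\kappa$ and accuracy, Corollary 4.1, equation (4) and Theorem 4.1 show that the order needed for ranking is $\Theta(\min\{n,1/\lambda\})$ for small $\lambda$ and even $q$.

**Scope:** Our upper bounds concern architectures sampled from a product distribution and do not hold for each architecture individually. Our lower bounds use wide operations under spectral normalization, so narrow or pointwise bounded features may admit smaller schemes. All the models are linear in their weights, and we make no claim about deep supernets.

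# A UPPER BOUNDS

This section proves Theorems 3.1 and 3.3.

## A.1 PRELIMINARIES

Let $\mathcal U=L^2(\theta;\mathbb R^m)$ and $\mathcal V=L^2(\theta;\mathbb R^{np})$. Define $\Psi:\mathcal V\to\mathcal U$ by $(\Psi v)(c)=\Phi_cv(c)$, and regard $y$ as a constant function. Then
$$J(v):=\mathbb E_c\,\mathcal L_T(v(c),c)=\|y-\Psi v\|^2+\lambda\|v\|^2$$
is minimized over $\mathcal V$ by $v^*$.

Let $\mathbb E_e$ average over $c_e$. These operators are commuting orthogonal projections. Hence every function $g$ of $c$ has the orthogonal Efron–Stein decomposition (O'Donnell, 2014, Chapter 8)
$$g=\sum_{S\subseteq E}g^S,\qquad g^S=\prod_{e\in S}(I-\mathbb E_e)\prod_{e\notin S}\mathbb E_e\ g.$$

**Definition A.1.** *Let $\mathcal U_j$ consist of the $u\in\mathcal U$ with $u^S=0$ unless $|S|=j$. Let $\mathcal V_j$ consist of the $v\in\mathcal V$ such that, for each edge $e$, $v_e^S=0$ unless $|S\setminus\{e\}|=j$.*

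These spaces decompose $\mathcal U$ and $\mathcal V$ orthogonally, and $\mathcal V_n=\{0\}$. Write $v^{(j)}$ for the component of $v$ in $\mathcal V_j$.

The functions represented by (2) are exactly $\mathcal V_{<r}=\bigoplus_{j<r}\mathcal V_j$. Indeed, $v\in\mathcal V_{<r}$ if and only if each $v_e$ is a sum of functions of $c_e$ and fewer than $r$ other coordinates. Functions of one coordinate $c_f$ are spanned by the constant and the indicators of $c_f=o$ for $o\ne o_0$, and taking products gives (2). The gap of the supernet is therefore $\min_{\mathcal V_{<r}}J-\min_{\mathcal V}J$, which is zero if $r\ge n$.

**Lemma A.1.** *On $\mathcal V_j$ we have $\Psi=A_j+B_{j+1}$, where $A_j:\mathcal V_j\to\mathcal U_j$, $B_{j+1}:\mathcal V_j\to\mathcal U_{j+1}$ and $\|B_{j+1}\|^2\le j+1$.*

*Proof.* Let $v\in\mathcal V_j$ and $g_e(c)=\Phi_{e,c_e}v_e(c)$. Multiplication by $\Phi_{e,c_e}$ commutes with $\mathbb E_f$ for $f\ne e$, so $g_e^S=0$ unless $|S\setminus\{e\}|=j$. The remaining components have $|S|=j$ if $e\notin S$ and $|S|=j+1$ if $e\in S$. This gives the decomposition. By Cauchy–Schwarz,
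$$\|B_{j+1}v\|^2=\sum_{|S|=j+1}\Big\|\sum_{e\in S}g_e^S\Big\|^2\le(j+1)\sum_e\|g_e\|^2\le(j+1)\|v\|^2.\qquad\square$$

The operators $A_j$ can have norm of order $\sqrt n$. Our argument uses no bound on them.

## A.2 MAIN RESULT

**Lemma A.2.** *Let $A_j:\mathcal V_j\to\mathcal U_j$ for $0\le j\le N$ and $B_j:\mathcal V_{j-1}\to\mathcal U_j$ for $1\le j\le N$ be linear maps between arbitrary Euclidean spaces. Set $M_N=A_NA_N^*/\lambda$ and*
$$K_j=\lambda I+B_j^*(I+M_j)^{-1}B_j,\qquad M_{j-1}=A_{j-1}K_j^{-1}A_{j-1}^*.\tag{5}$$
*Then for $y\in\mathcal U_0$,*
$$\min_v\ \|y-A_0v^{(0)}\|^2+\sum_{j=1}^N\|B_jv^{(j-1)}+A_jv^{(j)}\|^2+\lambda\sum_{j=0}^N\|v^{(j)}\|^2=\langle y,(I+M_0)^{-1}y\rangle.$$

*Proof.* For $K\succ0$ we have $\min_v\|u\pm Av\|^2+\langle v,Kv\rangle=\langle u,(I+AK^{-1}A^*)^{-1}u\rangle$. Use this identity to eliminate $v^{(N)},\dots,v^{(0)}$ in turn. $\square$

Call an ordered pair of positive semidefinite operators $(M,M')$ *$t$-close* if $(1-t)^2M\preceq(1+t)^2M'$. Every pair is $1$-close.

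**Lemma A.3.** *If $(M,M')$ is $t$-close and $0\le t'<t\le1$, then*
$$(1-t')^2(I+M')^{-1}\preceq(1+t')^2(I+M)^{-1}+\frac{(t-t')^2}{t}I.$$

*Proof.* Inversion reverses the semidefinite order, so we may assume $M'=(\frac{1-t}{1+t})^2M$. Both sides are now functions of $M$. At an eigenvalue $x\ge0$ the claim reads
$$\frac{(1-t')^2(1+t)^2}{(1-t)^2(1+x)+4t}\le\frac{(1+t')^2}{1+x}+\frac{(t-t')^2}{t}.$$
This is Cauchy–Schwarz, because $(1-t')(1+t)=(1+t')(1-t)+2(t-t')$. $\square$

*Proof of Theorem 3.1.* Assume $r<n$. By Lemma A.1, $\min_{\mathcal V}J$ is given by Lemma A.2 with $N=n$. Call the resulting operators $M_j,K_j$. Likewise, $\min_{\mathcal V_{<r}}J$ is given by Lemma A.2 with $N=r$ and $A_r$ replaced by zero. Call those operators $M_j',K_j'$. Both sequences obey (5) for $1\le j\le r$.

Suppose $(M_j,M_j')$ is $t$-close with $0<t\le1$, and put $t'=\tau_jt$. From (1) we have $j(1-\tau_j)^2=4\lambda\tau_j$. Lemma A.3 and $B_j^*B_j\preceq jI$ then give
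$$(1-t')^2K_j'-(1+t')^2K_j\preceq\left(-4\lambda t'+j\frac{(t-t')^2}{t}\right)I=0.$$
Inverting yields $(1-t')^2K_j^{-1}\preceq(1+t')^2(K_j')^{-1}$. By (5), the pair $(M_{j-1},M_{j-1}')$ is $t'$-close.

Starting from $t=1$ at level $r$, we find that $(M_0,M_0')$ is $\Gamma_r(\lambda)$-close. Lemma A.3 with $t'=0$ now shows that the gap is
$$\langle y,[(I+M_0')^{-1}-(I+M_0)^{-1}]y\rangle\le\Gamma_r(\lambda).\qquad\square$$

## A.3 LIPSCHITZ LOSSES

*Proof of Theorem 3.3.* Now $\mathcal L_T(v,c)=R(\Phi_cv)+\lambda\|v\|^2$, where $R\ge0$ is convex and $1$-Lipschitz on $\mathbb R^m$ and $R(0)\le1$. Let $v=v^*$, so that $\|v\|^2\le1/\lambda$.

For $\rho\in(0,1]$, the noise operator $N_\rho=\prod_e(\rho I+(1-\rho)\mathbb E_e)$ acts as $\rho^j$ on $\mathcal U_j$. It is an average of conditional expectations, so Jensen's inequality gives $\mathbb ER(N_\rho\Psi v)\le\mathbb ER(\Psi v)$.

Put $\tilde v=\sum_j\rho^jv^{(j)}$. By Lemma A.1, $\Psi\tilde v-N_\rho\Psi v=(1-\rho)\sum_j\rho^jB_{j+1}v^{(j)}$, and the terms of this sum are orthogonal. Since $(1-\rho)(j+1)\rho^j\le1$,
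$$\|\Psi\tilde v-N_\rho\Psi v\|^2\le(1-\rho)^2\sum_j(j+1)\rho^{2j}\|v^{(j)}\|^2\le\frac{1-\rho}{\lambda}.$$

Let $\bar v=\sum_{j<r}\rho^jv^{(j)}\in\mathcal V_{<r}$. Then $\|\bar v\|\le\|v\|$. Since $\|\Psi\|\le\sqrt n$, we also have $\|\Psi(\tilde v-\bar v)\|\le\rho^r\sqrt{n/\lambda}$. The gap is thus at most $(\sqrt{1-\rho}+\rho^r\sqrt n)/\sqrt\lambda$. Choosing $\rho=(nr)^{-1/(2r)}$ bounds this by $(1+\sqrt{\log(nr)/2})/\sqrt{\lambda r}$, which implies the claim. $\square$

# B LOWER BOUND

This section proves Theorem 3.2. Throughout, $\theta$ is uniform. By our choice of $X$, any matrices $\Phi_{e,o}$ and vector $y$ arise from some training set.

## B.1 CONSTRUCTION

Define nonnegative scalars by
$$b_j^2=(1-\delta)j,\quad h_j^2=\lambda+b_j^2\quad(0\le j\le r),\qquad b_{r+1}=0,$$
$$a_j^2=h_jh_{j+1}\quad(j<r),\qquad a_r^2=h_0h_r/\delta.$$
The assumption on $n$ gives $a_j^2\le\delta(n-j)$ for $j<r$ and $a_r^2\le n-r$. Hence
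$$\frac{a_j^2}{n-j}+\frac{b_{j+1}^2}{j+1}\le1\qquad(0\le j\le r).\tag{6}$$

Let $(g_o)_{o\in O}$ be the unit vertices of a regular simplex in $\mathbb R^{q-1}$. They have mean zero and covariance $I/(q-1)$. For $S\subseteq E$ put
$$H_S=(\mathbb R^{q-1})^{\otimes S},\qquad g_S(c)=\bigotimes_{f\in S}g_{c_f}\in H_S,$$
with $H_\emptyset=\mathbb R$ and $g_\emptyset=1$. Identify $\mathbb R^m$ with $\bigoplus_{|S|\le r}H_S$ and set $y=g_\emptyset$.

Let $F_e=\bigoplus_{|S|\le r,\,e\notin S}H_S$, which has dimension $\sum_{j\le r}P_j\le p$. Define $D_{e,o}:F_e\to\mathbb R^m$ on $x\in H_S$ with $|S|=j$ by
$$D_{e,o}x=\frac{a_j}{\sqrt{n-j}}\,x+\frac{b_{j+1}}{\sqrt{j+1}}\,x\otimes g_o.$$
Here $x\otimes g_o\in H_{S\cup\{e\}}$, and this term is absent when $j=r$. Different sets $S\not\ni e$ have orthogonal images, so (6) gives $\|D_{e,o}\|\le1$.

Draw independent uniformly random linear isometries $Q_{e,o}:F_e\to\mathbb R^p$ and set $\Phi_{e,o}=D_{e,o}Q_{e,o}^*$. This defines a random normalized training set.

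For $0\le j\le r$ let $N_j=n\binom{n-1}{j}=(n-j)\binom nj=(j+1)\binom n{j+1}$. Define
$$u_j(c)=\binom nj^{-1/2}\sum_{|S|=j}g_S(c),\qquad z_j(c)_e=N_j^{-1/2}\,Q_{e,c_e}\sum_{|S|=j,\ e\notin S}g_S(c).$$
For each $c$, both $(u_j(c))_j$ and $(z_j(c))_j$ are orthonormal, and $u_0=y$. Since the $g_o$ have mean zero, $z_j\in\mathcal V_j$.

A set of size $j$ omits $n-j$ edges, and a set of size $j+1$ contains $j+1$. Also, for $|S|=j$, the vector $D_{e,c_e}^*g_S(c)$ equals $a_jg_S(c)/\sqrt{n-j}$ if $e\notin S$ and $b_jg_{S\setminus\{e\}}(c)/\sqrt j$ if $e\in S$. These two observations give, respectively,
$$\Phi_cz_j(c)=a_ju_j(c)+b_{j+1}u_{j+1}(c),\qquad \Phi_c^*u_j(c)=a_jz_j(c)+b_jz_{j-1}(c),\tag{7}$$
where terms with coefficient $b_0$ or $b_{r+1}$ vanish.

## B.2 THE SCALAR PROBLEM

Let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^{r+1}$. For $\eta>0$, let $C_\eta$ have columns $a_j\mathbf e_j+b_{j+1}\mathbf e_{j+1}$ for $j<r$ and last column $\sqrt\eta\,a_r\mathbf e_r$. Define
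$$\operatorname{val}(\eta)=\min_\nu\ \|\mathbf e_0-C_\eta\nu\|^2+\lambda\|\nu\|^2=\max_x\ 2x_0-\|x\|^2-\frac1\lambda\|C_\eta^*x\|^2.\tag{8}$$
The two expressions agree because both equal $\langle\mathbf e_0,(I+C_\eta C_\eta^*/\lambda)^{-1}\mathbf e_0\rangle$.

**Lemma B.1.** $\operatorname{val}(\delta^2)-\operatorname{val}(1)\ge\frac{(1-\delta)^{r+1}}{1+\delta}\Gamma_r(\lambda)$.

*Proof.* Apply Lemma A.2 with scalars, so that $M_r=\eta h_r/(\delta h_0)$. Define $t_j\in(-1,1)$ by $M_j=\frac{h_j}{h_0}\cdot\frac{1+t_j}{1-t_j}$. Substituting into (5) gives
$$K_j=\frac{h_j^2+h_0^2M_j}{1+M_j}=h_0h_j\,\frac{1-t'}{1+t'},\qquad\text{where}\quad t'=\frac{h_j-h_0}{h_j+h_0}\,t_j.$$
Since $M_{j-1}=h_{j-1}h_j/K_j$, we get $t_{j-1}=t'$.

Now $\operatorname{val}(\eta)=1/(1+M_0)=(1-t_0)/2$. The starting value $t_r$ is $\frac{1-\delta}{1+\delta}$ for $\eta=1$ and the negative of this for $\eta=\delta^2$. Therefore
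$$\operatorname{val}(\delta^2)-\operatorname{val}(1)=\frac{1-\delta}{1+\delta}\prod_{j=1}^r\frac{h_j-h_0}{h_j+h_0}.$$
The $j$th factor equals $(1-\delta)j/(h_j+h_0)^2$. This is at least $(1-\delta)\tau_j$, because $\tau_j=j/(\sqrt{\lambda+j}+\sqrt\lambda)^2$. $\square$

## B.3 SMALL SCHEMES MISS THE TOP DEGREE

**Lemma B.2.** *Let $\Pi_\beta$, $\beta\in\{0,1\}^s$, be fixed orthogonal projections on $\mathcal V$ of rank at most $d$. Then*
$$\mathbb E_Q\max_\beta\|\Pi_\beta z_r\|^2\le18(d+s)/d_{r+1}.$$

*Proof.* Let $R_{e,o}\in\mathbb R^{p\times P_r}$ be the restriction of $Q_{e,o}$ to the summands of $F_e$ with $|S|=r$. For any tuple $G=(G_{e,o})$ of matrices of this shape, define
$$(\Lambda G)(c)_e=\sqrt{q(q-1)^r}\ G_{e,c_e}\sum_{|S|=r,\ e\notin S}g_S(c).$$
The sum is independent of $c_e$ and has second-moment matrix $I/(q-1)^r$. So $\Lambda$ is an isometry from the Frobenius norm into $\mathcal V$, and $z_r=\Lambda R/\sqrt{nqP_r}$.

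Let $\varphi(G)=\max_\beta\|\Pi_\beta\Lambda G\|^2$, and let $G$ have independent standard Gaussian entries. Each map $\Pi_\beta\Lambda$ has norm at most one and rank at most $d$, so $\mathbb E\exp(\|\Pi_\beta\Lambda G\|^2/4)\le2^{d/2}$. Summing over $\beta$ and applying Jensen's inequality,
$$\mathbb E\varphi(G)\le4\log2^{s+d/2}\le3(d+s).$$

To pass from $G$ to $R$, couple them by the polar decompositions $G_{e,o}=R_{e,o}(G_{e,o}^*G_{e,o})^{1/2}$. By rotation invariance, the first factor is uniform and independent of the second, and the second has mean $\gamma I$ for a scalar $\gamma$. Thus $\mathbb E[G\mid R]=\gamma R$.

A uniformly chosen eigenvalue $\mu$ of $G_{e,o}^*G_{e,o}$ has $\mathbb E\mu=p$ and $\mathbb E\mu^2=p(p+P_r+1)\le3p^2$. Hölder's inequality gives
$$\gamma^2=(\mathbb E\sqrt\mu)^2\ge(\mathbb E\mu)^3/\mathbb E\mu^2\ge p/3.$$
As $\varphi$ is convex and homogeneous of degree two, $\mathbb E\varphi(R)\le\mathbb E\varphi(G)/\gamma^2\le9(d+s)/p$.

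Finally, $P_{j-1}/P_j\le r/(n-r)\le\frac12$ for $1\le j\le r$. Hence $pnqP_r\ge d_{r+1}/2$, and the claim follows. $\square$

*Proof of Theorem 3.2.* By (7), weights of the form $\sum_j\nu_jz_j(c)$ show that $\mathcal L_T(v^*(c),c)\le\operatorname{val}(1)$ for every $c$.

Fix a scheme of size at most $\delta^2d_{r+1}/18$. For each $\beta$, the functions $c\mapsto W_{\beta,c}w$ form a subspace of $\mathcal V$ of dimension at most $d$. Let $Z_\beta$ be its orthogonal projection onto $\mathcal V_{<r}^\perp$, and let $\Pi_\beta$ project onto $Z_\beta$. These objects do not depend on the training set. The subspace is contained in $\mathcal V_{<r}\oplus Z_\beta$, and we let $\Pi_\beta'$ project onto this direct sum.

Let $x$ attain the maximum in (8) for $\eta=\delta^2$, and put $u=\sum_jx_ju_j$. Any $v$ represented by the scheme with bits $\beta$ satisfies
$$J(v)\ge2\langle u,y-\Psi v\rangle-\|u\|^2+\lambda\|v\|^2\ge2x_0-\|x\|^2-\frac1\lambda\|\Pi_\beta'\Psi^*u\|^2.$$
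By (7) and $z_j\in\mathcal V_j$,
$$\|\Pi_\beta'\Psi^*u\|^2=\sum_{j<r}(a_jx_j+b_{j+1}x_{j+1})^2+a_r^2x_r^2\,\|\Pi_\beta z_r\|^2.$$
Lemma B.2 gives $\mathbb E\max_\beta\|\Pi_\beta z_r\|^2\le\delta^2$. So the expected minimum of $J$ over the scheme is at least $\operatorname{val}(\delta^2)$. The expected gap is then at least $\operatorname{val}(\delta^2)-\operatorname{val}(1)$, and Lemma B.1 completes the proof. $\square$

# C RANKING

This section proves Theorem 4.1.

## C.1 CONSTRUCTION

Identify $k$ of the edges with $[k]$, and give all other edges zero features. For $e\in[k]$, independently draw $\sigma_e:O\to\{\pm1\}$ uniformly among functions with sum zero. Write $\chi_S(c)=\prod_{e\in S}\sigma_e(c_e)$ and $\chi=\chi_{[k]}$. Each value of $\chi$ is taken by exactly half the architectures.

Let $\mathbb R^m$ have orthonormal basis $(\mathbf e_S)_{S\subseteq[k]}$, and put $y=(\mathbf e_\emptyset+\mathbf e_{[k]})/\sqrt2$. Define
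$$\mu_0=\mu_k=1,\qquad\mu_j=\frac1{10\sqrt{j(k-j)}}\quad(0<j<k),\qquad\omega_S=\sqrt{\mu_{|S|}\Big/\tbinom k{|S|}}.$$
The columns of $\Phi_{e,o}$ are the vectors
$$\psi_{e,o,S}=\frac{\mathbf e_S}{\omega_S}-\sigma_e(o)\frac{\mathbf e_{S\cup\{e\}}}{\omega_{S\cup\{e\}}},\qquad S\subseteq[k]\setminus\{e\},$$
rescaled to unit length, together with zero columns to reach width $p$. These columns have disjoint supports, so the data set is normalized.

We will use the bound $\sum_{0<j<k}(j(k-j))^{-1/2}\le\int_0^k(x(k-x))^{-1/2}dx=\pi$, which follows from convexity of the integrand.

## C.2 STAND-ALONE LOSSES

Multiply row $S$ and each column $(e,S)$ of $\Phi_c$ by $\chi_S(c)$. The resulting matrix does not depend on $c$, and the same row operation sends $y$ to $(\mathbf e_\emptyset+\chi(c)\mathbf e_{[k]})/\sqrt2$. Hence $\ell^*(c)$ depends only on $\chi(c)$.

Suppose $\chi(c)=1$. The vector $u=\sum_S\omega_S\chi_S(c)\mathbf e_S$ is orthogonal to every column of $\Phi_c$. Therefore
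$$\ell^*(c)\ge\frac{\langle u,y\rangle^2}{\|u\|^2}=\frac2{\sum_j\mu_j}\ge\frac2{2+\pi/10}>\frac45.$$

Suppose $\chi(c)=-1$. Let $\zeta_j$ be the average of $\chi_S(c)\mathbf e_S/\omega_S$ over $|S|=j$. The average of $\chi_S(c)\psi_{e,c_e,S}$ over the $k\binom{k-1}j$ pairs $(e,S)$ with $|S|=j$ and $e\notin S$ is $\zeta_j-\zeta_{j+1}$. Summing over $j<k$ gives $\zeta_0-\zeta_k=\sqrt2\,y$. This exhibits weights $v$ with $\Phi_cv=y$ and
$$\|v\|^2=\frac12\sum_{j=0}^{k-1}\left(\frac1{(k-j)\mu_j}+\frac1{(j+1)\mu_{j+1}}\right)\le\frac1k+5\pi k\le17k.$$
Thus $\ell^*(c)\le\mathcal L_T(v,c)\le17\lambda k<\frac15$. This proves the first claim, and shows that $\ell^*$ is a nonconstant affine function of $\chi$.

## C.3 SHARED-WEIGHTS LOSSES

For the order-$r$ supernet, the residual $y-\Phi_cW_cw$ is a sum of functions of at most $r$ decisions. Its squared norm $\ell_w$ is a sum of functions of at most $2r<k$ decisions. Each of these is orthogonal to $\chi$, which proves the second claim.

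For a general scheme without bits, $\Phi_c$ is affine in the $kq$ signs $\sigma_e(o)$. The residual is therefore a linear combination of $1+d+dkq\le2dkq$ fixed vector-valued functions of $c$, with coefficients $1$, $w_i$ and $w_i\sigma_e(o)$. It follows that $\ell_w-\mathbb E_c\ell_w$ lies in a subspace of $L^2(\theta)$ of dimension at most $(2dkq)^2$ that depends on neither $w$ nor $\sigma$. If $\Pi$ projects onto this subspace, then $\operatorname{Corr}(\ell_w,\ell^*)^2\le\|\Pi\chi\|^2$ for every $w$.

By permutation symmetry, the second-moment operator of $\sigma_e$ on $L^2(O)$ is $1/(q-1)$ times the projection onto mean-zero functions. By independence, the second-moment operator of $\chi$ has norm $(q-1)^{-k}$. Hence $\mathbb E_\sigma\|\Pi\chi\|^2\le(2dkq)^2/(q-1)^k$, which proves the third claim. $\square$
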